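\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title[Breakdown of the Tracy--Widom law for products]{On the breakdown of the Tracy--Widom law for products from the $\beta$-Laguerre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the product of $M$ i.i.d.\ tridiagonal $\beta$-Laguerre matrices of size $n$ and bounded aspect ratio, with $M\beta\to\beta_0\in(0,\infty)$. When $M$ is of order $n^{2/3}$, the limit laws of the largest eigenvalue are spectral radii of a stochastic heat flow on the half-line. We prove that no centering and scaling of the eigenvalue or of its logarithm then gives a Tracy--Widom law, of any parameter, or a Gaussian law. The exponent is sharp: for $M=o(n^{2/3})$ the limit is $TW_{\beta_0}$.
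\end{abstract}
\maketitle

\section{Introduction}
The fluctuations at the top of the spectrum of a random matrix product depend on the number $M$ of factors. For $n\times n$ complex Ginibre matrices the largest singular value is Tracy--Widom when $M\ll n$, and a different law appears when $M$ is of order $n$ \cite{ABK,LWW}; see \cite{Ahn} for $\beta$-Jacobi product processes. Here we find the corresponding threshold for products of tridiagonal matrices, where both the exponent and the mechanism are different.

The $\beta$-Laguerre ensemble with parameters $\beta>0$ and $\kappa\ge n$ has density proportional to
\begin{equation}\label{density}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{\frac\beta2(\kappa-n+1)-1}e^{-\frac\beta2\lambda_i}.
\end{equation}
Dumitriu and Edelman \cite{DE} realized it by a tridiagonal matrix, and Ram\'irez, Rider and Vir\'ag \cite{RRV} showed that the largest eigenvalue has the limit law $TW_\beta$. Gelbaum \cite{G} found that the product of two independent such matrices again has a Tracy--Widom limit, with a new parameter, equal to $2\beta$ for identically distributed factors. The reason is that the product is close to a sum near the edge, so the two noises are averaged. This suggests the law $TW_{M\beta}$ for $M$ factors, and we ask how many factors can be used to produce a given law $TW_{\beta_0}$ in this way.

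Let $X_1,\dots,X_M$ be independent copies of the tridiagonal model (see section 2.1). The parameters $M,\beta,\kappa$ may depend on $n$, and we assume throughout that
\begin{equation}\label{hyp}
n\le\kappa=O(n),\qquad M\beta\to\beta_0\in(0,\infty).
\end{equation}
The spectrum of $X_M\cdots X_1$ is real and positive, and $\lambda_{n,0}$ denotes its largest point. Put
\[
\mu_n=n+\kappa+\frac2\beta\,\E\chi_{\beta n}\,\E\chi_{\beta\kappa},\qquad
h_n=\frac1{(n\kappa)^{1/6}(\sqrt n+\sqrt\kappa)^{2/3}},\qquad \tau_n=Mh_n,
\]
so that $\tau_n$ is of order $M/n^{2/3}$.

Let $A=-\frac{d^2}{dx^2}+x$ on $L^2[0,\infty)$ with the Dirichlet condition. Its eigenvalues $0<\omega_1<\omega_2<\cdots$ are the absolute values of the zeros of the Airy function. For $\sigma>0$ let $Z(t)$ be the solution operator of the It\^o stochastic heat equation
\begin{equation}\label{she}
\partial_tZ=-AZ+\sigma\xi Z,\qquad Z(0)=I,
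\end{equation}
where $\xi$ is space-time white noise. For $\tau>0$ the operator $Z(\tau)$ is Hilbert--Schmidt, and we write $\rho_{\sigma,\tau}$ for its spectral radius. The main result is the following.

\begin{thm}\label{main}
Assume \eqref{hyp} and $\tau_n\to\tau\in(0,\infty)$. Then
\[
\frac{\lambda_{n,0}}{\mu_n^M}\stackrel d\to\rho_{\sigma,\tau},\qquad\sigma^2=\frac{4\tau}{\beta_0},
\]
and $\rho_{\sigma,\tau}>0$ almost surely. There are no constants $a_n\in\R$, $b_n>0$ for which $(\lambda_{n,0}-a_n)/b_n$ or $(\log\lambda_{n,0}-a_n)/b_n$ converges in distribution to $TW_{\beta'}$ for some $\beta'>0$, or to a nondegenerate Gaussian law.
\end{thm}

The obstruction is the term of order $k^{1/3}$ in the next formula.

\begin{thm}\label{moments}
For fixed $\sigma,\tau>0$, as $k\to\infty$ through the integers,
\[
\log\E\rho_{\sigma,\tau}^k=\frac{\tau\sigma^4}{48}(k^3-k)-\tau\omega_1k^{1/3}+O(\log k).
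\]
\end{thm}

No product of smaller order of length is a counterexample.

\begin{thm}\label{sharp}
Assume \eqref{hyp}. Then
\[
\frac{\log\lambda_{n,0}-M\log\mu_n}{\tau_n}\stackrel d\to TW_{\beta_0}
\qquad\text{if and only if}\qquad M=o(n^{2/3}).
\]
\end{thm}

For $M=1$ and $M=2$ this gives the limit laws of \cite{RRV} and, for equal parameters, of \cite{G}. The scale $n^{2/3}$ also occurs in the work of Gorin and Shkolnikov \cite{GS} (see \cite{GL} for the Laguerre case), who show that powers of that order of a \emph{single} tridiagonal matrix converge to the stochastic Airy semigroup. There the noise does not depend on time and the top eigenvalue remains Tracy--Widom. With independent factors the product is the transfer matrix of a directed polymer, and the convergence in Theorem \ref{main} is an operator version of the intermediate disorder limit of Alberts, Khanin and Quastel \cite{AKQ}; see \cite{Par} for the Dirichlet half-line. Mu, Saberi, Moessner and Kardar \cite{MSMK} recently observed numerically that the leading eigenvalue of a polymer transfer matrix does not fit the classical Tracy--Widom laws. Their model has fixed disorder and no confining potential, and our results do not cover it.

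Section 2 contains the proofs, and section 3 a consequence and some open questions.

\section{Proofs of the theorems}
\subsection{The tridiagonal model}
Let $\chi_a$ have density proportional to $x^{a-1}e^{-x^2/2}$ on $(0,\infty)$, and let $\chi_0=0$. Let $B$ be the $n\times n$ lower bidiagonal matrix with independent entries
\[
B_{xx}=\tilde\chi_{\beta(\kappa-x+1)},\qquad B_{x+1,x}=\chi_{\beta(n-x)}.
\]
The eigenvalues of $X=\beta^{-1}B^*B$ have density \eqref{density} \cite{DE}. All minors of $B$ are nonnegative, so by the Cauchy--Binet formula the same holds for
\[
T_n=\mu_n^{-M}X_M\cdots X_1.
\]
A matrix with this property has real nonnegative eigenvalues \cite{GK}, and $T_n$ is a.s.\ invertible.

We use the following standard facts. The mean $\E\chi_a=\sqrt2\,\Gamma(\frac{a+1}2)/\Gamma(\frac a2)$ is increasing in $a$ and at most $\sqrt a$. Each centered moment of $\chi_a$ is bounded uniformly in $a$. As $a\to\infty$,
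\begin{equation}\label{chi}
\E\chi_a\sim\sqrt a,\qquad\frac d{da}\log\E\chi_a\sim\frac1{2a},\qquad\operatorname{Var}\chi_a\to\frac12.
\end{equation}

\subsection{Notation and setup}
Let $\phi_i$ be the normalized eigenfunctions of $A$, and let $L^*$ be its form domain. By \cite[section 2]{RRV}, for a Brownian motion $\mathcal B$ the form of $H_{\beta_0}=A+\frac2{\sqrt{\beta_0}}\mathcal B'$ is a.s.\ continuous on $L^*$. Its lowest eigenvalue $\Lambda_0$ satisfies $-\Lambda_0\sim TW_{\beta_0}$.

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_p$ for the Schatten norms, and we put $\nu(S)=\max_xS_{xx}$. The spectral radius is norm continuous on the compact operators \cite{New}. The constants $c,C>0$ do not depend on $n$. We drop the index from $\mu_n$ and $h_n$, and set
\[
m=\Big(\frac{\sqrt{n\kappa}}{\sqrt n+\sqrt\kappa}\Big)^{2/3},\qquad \epsilon^2=\frac1{\beta n},\qquad Q=\frac{\E X}\mu,\qquad N=\frac X\mu-Q.
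\]
Let $N_j$ be the copy of $N$ built from $X_j$. Except in the last paragraph of section 2.7, we assume that $\tau_n$ is bounded. Then $\beta n\to\infty$, and
\begin{equation}\label{scales}
\frac mh=\sqrt{n\kappa},\qquad \mu hm^2\sim\sqrt{n\kappa},\qquad\mu h^2m\to1,\qquad h\asymp m^{-2}\asymp n^{-2/3},\qquad\epsilon^2\asymp\tau_n\sqrt h.
\end{equation}
Let $q_1\ge\dots\ge q_n\ge0$ be the eigenvalues of $Q$, with orthonormal eigenvectors $v_i$.

\begin{lem}\label{mean}
For $1\le i\le n$, $s>0$ and $t\ge0$,
\begin{gather}
1-q_i\ge chi^{2/3},\qquad\nu\big((s+I-Q)^{-1}\big)\le Cs^{-1/2},\label{resolvent}\\
\nu(Q^t)\le C(t+1)^{-1/2},\qquad\Tr Q^t\le C(h(t+1))^{-3/2}.\label{heat}
\end{gather}
For fixed $i$ we have $(1-q_i)/h\to\omega_i$, $|v_i(x)|\le C_im^{-1/2}$ and $|v_i(x)-v_i(x-1)|\le C_i/m$. With a suitable choice of signs, $\sqrt m\,v_i(\lceil m\,\cdot\rceil)\to\phi_i$ in $L^2$.
\end{lem}

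\begin{proof}
Put $\alpha_x=\beta^{-1}\E\chi_{\beta(n-x)}\E\chi_{\beta(\kappa-x)}$, which decreases to $\alpha_n=0$. Set $v(0)=v(n+1)=0$ and $\nabla v(x)=v(x+1)-v(x)$. Comparing coefficients gives
\begin{equation}\label{form}
\mu\<v,(I-Q)v\>=\sum_{x=0}^n\alpha_x(\nabla v(x))^2+\sum_{x=1}^nV_xv(x)^2,
\end{equation}
where $V_x=2x-1+2\alpha_0-\alpha_{x-1}-\alpha_x\ge x$. As soon as $\beta n\ge1$ we have $\alpha_x\ge cn$ for $x\le n/2$. For $x>n/2$ the gradient is controlled by the second sum. Hence
\begin{equation}\label{coercive}
\<v,(I-Q)v\>\ge c\|\nabla v\|^2+c\sum_x\frac xnv(x)^2.
\end{equation}

Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell=\lceil(n/i)^{1/3}\rceil$, and suppose that $v$ sums to zero on each of the blocks numbered $2,\dots,i$. The discrete Poincar\'e inequality, with $v(0)=0$ used on the first block, gives
\[
\|v\|^2\le\ell^2\|\nabla v\|^2+\frac n{i\ell}\sum_x\frac xnv(x)^2.
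\]
The first bound in \eqref{resolvent} follows by min-max. The second follows from
\[
v(x)^2\le2\|v\|\|\nabla v\|\le Cs^{-1/2}\<v,(s+I-Q)v\>.
\]
These two bounds imply \eqref{heat}, because $q^t\le e^{-t(1-q)}\le(1+t(1-q))^{-1}$ on $[0,1]$ and $n\le Ch^{-3/2}$.

The convergence is the noiseless case of the argument in \cite[section 5]{RRV}. By \eqref{chi} and \eqref{scales}, uniformly for $x\le Lm$ with $L$ fixed,
\[
\frac{\alpha_x}{\mu h}\sim m^2,\qquad\frac{V_x}{\mu h}\sim\frac{x-1/2}m.
\]
So the energy $h^{-1}\<v,(I-Q)v\>$ of the discretization $v(x)=m^{-1/2}f(x/m)$ of $f\in C_c^\infty(0,\infty)$ tends to $\|A^{1/2}f\|^2$. Conversely, by \eqref{coercive} the rescaled linear interpolations of unit vectors of bounded energy are bounded in $L^*$, hence precompact in $L^2$. Along a subsequence converging to $f$, the lower limit of the energies is at least $\|A^{1/2}f\|^2$, by lower semicontinuity on each $[0,L]$. Min-max now gives convergence of the eigenvalues. Since the $\omega_i$ are simple, the eigenvectors converge as well. The pointwise bounds follow from $\|\nabla v_i\|\le C_i\sqrt h$.
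\end{proof}

Since $B^*B$ is a sum over the rows of $B$, we can write $N=\sum_xN^{(x)}$, where the $N^{(x)}$ are independent, centered and symmetric. If $J_x$ is the projection on the coordinates $x-1$ and $x$, then
\begin{equation}\label{rows}
N^{(x)}=J_xN^{(x)}J_x,\qquad\E\|N^{(x)}\|^4\le C\epsilon^4.
\end{equation}
Write $N_{ab}=\<v_a,Nv_b\>$, and similarly $N^{(x)}_{ab}$.

\begin{lem}\label{cov}
For fixed $a,b,a',b'$,
\[
\E N_{ab}N_{a'b'}=\frac{4\tau_nh}{\beta_0}\Big(\int\phi_a\phi_b\phi_{a'}\phi_{b'}+o(1)\Big),\qquad
\sum_x\E(N_{ab}^{(x)})^4=O(\tau_n^2h^{5/2}).
\]
\end{lem}

\begin{proof}
Let $\chi,\tilde\chi$ be the entries in row $x\ge2$ of $B$. Then $\beta\mu N^{(x)}_{ab}$ is the centered version of
\[
(\chi v_a(x-1)+\tilde\chi v_a(x))(\chi v_b(x-1)+\tilde\chi v_b(x)).
\]
By Lemma \ref{mean} and \eqref{chi}, uniformly for $2\le x\le Lm$,
\[
N^{(x)}_{ab}=\frac2{\sqrt{\beta\mu}}\big(\chi+\tilde\chi-\E(\chi+\tilde\chi)\big)v_a(x)v_b(x)+o(\epsilon/m)\quad\text{in }L^2(\PP),
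\]
and $\operatorname{Var}(\chi+\tilde\chi)\to1$. The row $x=1$ has variance $O(\epsilon^2/m^2)$. By \eqref{coercive} and \eqref{rows}, the rows $x>Lm$ have total variance $O(\epsilon^2/(mL))$. Since $4/(\beta\mu m)\sim4\tau_nh/\beta_0$, letting $n$ and then $L$ tend to infinity proves the first claim. The sum in the second is $O(\epsilon^4m^{-3})$.
\end{proof}

\begin{lem}\label{schatten}
Let $F_j,G_j$ be deterministic symmetric matrices. For any $0\le l\le r$,
\begin{equation}\label{peel}
\E\|F_rN_rF_{r-1}\cdots N_1F_0\|_2^2\le(C\epsilon^2)^r\,\Tr F_l^2\prod_{i\ne l}\nu(F_i^2).
\end{equation}
Moreover,
\begin{equation}\label{four}
\Big(\E\Big\|\sum_jF_jN_jG_j\Big\|_4^4\Big)^{1/2}\le C\epsilon^2\sum_j\Big(\nu(G_j^2)\|F_j^2\|_2+\nu(F_j^2)\|G_j^2\|_2\Big).
\end{equation}
\end{lem}

\begin{proof}
For $S\ge0$ we have $\|J_xSJ_x\|\le2\nu(S)$. Also $\sum_xJ_x\le2I$. Hence \eqref{rows} gives
\begin{equation}\label{NSN}
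\E[NSN]=\sum_x\E[N^{(x)}SN^{(x)}]\le C\epsilon^2\nu(S)I.
\end{equation}
Using this to remove the factors one at a time from the two ends, until only $F_l$ remains, proves \eqref{peel}.

For \eqref{four}, let $Y_\gamma=F_jN_j^{(x)}G_j$ with $\gamma=(j,x)$, and $Y=\sum Y_\gamma$. In $\E\Tr(YY^*)^2$ only the terms in which no index occurs exactly once survive. The crossing terms satisfy $\Tr(Y_\gamma Y_{\gamma'}^*)^2\le\Tr(Y_\gamma^*Y_\gamma Y_{\gamma'}^*Y_{\gamma'})$. Therefore
\[
\E\|Y\|_4^4\le\Big\|\sum\E Y_\gamma Y_\gamma^*\Big\|_2^2+2\Big\|\sum\E Y_\gamma^*Y_\gamma\Big\|_2^2+\sum\E\|Y_\gamma\|_4^4.
\]
The first two terms are bounded by means of \eqref{NSN}. Since $\|Y_\gamma\|_4\le\|F_jJ_x\|_2\|N_j^{(x)}\|\|J_xG_j\|$, the last is at most $C\epsilon^4\sum_j\nu(G_j^2)^2\|F_j^2\|_2^2$.
\end{proof}

\subsection{Outline of the proof}
Expanding $T_n=(Q+N_M)\cdots(Q+N_1)$ gives
\begin{equation}\label{chaos}
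T_n=Q^M+\sum_{r=1}^MR_r,\qquad R_r=\sum_{j_1<\dots<j_r}Q^{t_r}N_{j_r}Q^{t_{r-1}}\cdots N_{j_1}Q^{t_0}.
\end{equation}
Here $t_i=j_{i+1}-j_i-1$, with $j_0=0$ and $j_{r+1}=M+1$. When $\tau_n\to0$ only $Q^M$ and $R_1$ matter, which is the averaging found in \cite{G}. When $\tau_n\to\tau>0$ every $R_r$ survives, and \eqref{chaos} becomes the chaos series of \eqref{she}.

To tell the limit from a Tracy--Widom law, we show that $\E\rho_{\sigma,\tau}^k$ is governed by the ground state of $k$ attracting particles above a wall. They form one tight cluster, whose center of mass is a particle of mass $k$ subject to a force $k$. Its energy is $\omega_1k^{1/3}$, and the Laplace transform of a Tracy--Widom law has no such term.

From now on we identify $\R^n$ with a subspace of $L^2[0,\infty)$ by $v_i\mapsto\phi_i$, and extend matrices by zero. The quantity $\nu$ still refers to the original coordinates. We write $P_K$ for the projection on $\phi_1,\dots,\phi_K$, and $P_K^\perp=I-P_K$.

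\subsection{Convergence}
\begin{lem}\label{chaosbound}
Let $r\ge1$. Let $R$ be obtained from $R_r$ by replacing each $Q^{t_i}$ with a deterministic symmetric matrix $F_i(t_i)$, where
\[
\nu(F_i(t)^2)\le\theta_i(t)(t+1)^{-1/2},\qquad\Tr F_i(t)^2\le\theta_i(t)(h(t+1))^{-3/2}\qquad(0\le t<M).
\]
Then
\[
\E\|R\|_2^2\le\tau_n^{-3/2}(C\tau_n^{3/2})^r\,\Sigma,\qquad
\Sigma=M^{-(r-1)/2}\sum_{j_1<\dots<j_r}\ \prod_{i=0}^r\frac{\theta_i(t_i)}{\sqrt{t_i+1}}.
\]
If all $\theta_i=1$, then $\Sigma\le C^r/\Gamma(\frac{r+1}2)$, and for each $i$ and $\delta\le\frac12$ the terms with $t_i+1\le\delta M$ contribute at most $C_r\sqrt\delta$ to $\Sigma$.
\end{lem}

\begin{proof}
The summands of $R$ are orthogonal in mean square. Apply \eqref{peel} to each, with $l$ the index of the largest $t_i$. Since $\sum(t_i+1)=M+1$, we have $(t_l+1)^{-3/2}\le(r+1)M^{-1}(t_l+1)^{-1/2}$. The first claim follows from $\epsilon^2\sqrt M\asymp\tau_n^{3/2}$.

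By induction and comparison with the beta integral, the sum of $(s_1\cdots s_p)^{-1/2}$ over positive integers with $s_1+\dots+s_p=L$ is at most $\Gamma(\frac12)^pL^{p/2-1}/\Gamma(\frac p2)$. Taking $p=r+1$ bounds $\Sigma$. Fixing $t_i$ and taking $p=r$ gives the last claim.
\end{proof}

Let $p_t$ be the kernel of $e^{-tA}$. The operator $Z=Z(\tau)$ has the kernel
\begin{equation}\label{series}
\sum_{r\ge0}\sigma^r\int_{0<s_1<\dots<s_r<\tau}\int_{\R_+^r}p_{\tau-s_r}(x,x_r)\cdots p_{s_2-s_1}(x_2,x_1)p_{s_1}(x_1,y)\prod_{i=1}^r\xi(ds_i\,dx_i).
\end{equation}
We have $\int p_t(x,y)^2dy=p_{2t}(x,x)\le Ct^{-1/2}$ and $\Tr e^{-tA}\le Ct^{-3/2}$. Apply It\^o's isometry, and integrate out the space variables from both ends towards the longest time interval. This gives the analogue of Lemma \ref{chaosbound} with integrals over the simplex in place of sums. In particular, for fixed $\sigma,\tau$, the $r$th term has mean square Hilbert--Schmidt norm at most $C^{r+1}/\Gamma(\frac{r+1}2)$, and the series converges.

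Let $Z^K$ be defined by \eqref{series} with $P_Ke^{-tA}$ in place of $e^{-tA}$. It is the value at time $\tau$ of the solution of the $K\times K$ linear equation
\begin{equation}\label{sde}
dZ^K=-AZ^Kdt+\sigma\,d\Xi\,Z^K,\qquad Z^K(0)=P_K,\qquad\Xi_{ab}(t)=\int_0^t\!\!\int\phi_a\phi_b\,\xi(ds\,dx).
\end{equation}

\begin{lem}\label{conv}
We have $\E\|Z-Z^K\|_2^2\to0$ as $K\to\infty$. Under the hypotheses of Theorem \ref{main}, $T_n\to Z$ in distribution in the Hilbert--Schmidt norm.
\end{lem}

\begin{proof}
Let $T_n^K$ be the product of the matrices $P_K(Q+N_j)P_K$. It has the expansion \eqref{chaos} with $P_KQ^t$ in place of $Q^t$; call its terms $R_r^K$. The difference $R_r-R_r^K$ telescopes into $r+1$ expressions of the form in Lemma \ref{chaosbound}. In each of them one factor is $P_K^\perp Q^t$, and the others are $Q^t$ or $P_KQ^t$. By \eqref{heat} we can take $\theta=C$ for the others. Since $P_K^\perp Q^{2t}\le q_{K+1}^tQ^t$, we can take $\theta(t)=Ce^{-chtK^{2/3}}$ for the distinguished factor. So for every $\delta\le\frac12$,
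\[
\limsup_n\E\|R_r-R_r^K\|_2^2\le C_r\big(\sqrt\delta+e^{-c\delta K^{2/3}}\big).
\]
Also $\E\|R_r-R_r^K\|_2^2\le C^r/\Gamma(\frac{r+1}2)$ uniformly in $n$ and $K$, and $\|P_K^\perp Q^M\|_2^2\le Ce^{-cK^{2/3}}$. Hence
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\E\|T_n-T_n^K\|_2^2=0.
\]
The same estimate for \eqref{series}, using $P_K^\perp e^{-2tA}\le e^{-t\omega_{K+1}}e^{-tA}$, proves the first claim.

It remains to show that $T_n^K\to Z^K$ in distribution for fixed $K$. By Lemmas \ref{mean} and \ref{cov}, $T_n^K$ is a product of $M\sim\tau/h$ i.i.d.\ $K\times K$ matrices with mean $I-hA+o(h)$. The covariances of their entries are those of $\sigma\Xi(h)$ up to $o(h)$, and the centered fourth moments are $O(h^2)$. A Markov chain whose rescaled drift and covariance converge locally uniformly to those of a well-posed diffusion, and whose increments have fourth moments $o(h)$ locally uniformly, converges to that diffusion \cite[Chapter 7, Corollary 4.2]{EK}. Here the diffusion is \eqref{sde}.
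\end{proof}

Write $\rho=\rho_{\sigma,\tau}$. Continuity of the spectral radius now gives $\lambda_{n,0}/\mu^M\to\rho$ in distribution. Put $z_2=\Tr Z^2$ and $z_3=\Tr Z^3$. These traces are continuous in the Hilbert--Schmidt norm, and $T_n$ has nonnegative spectrum. So, almost surely,
\begin{equation}\label{power}
\rho^2\le z_2,\qquad\rho^3\le z_3\le\rho z_2.
\end{equation}
This holds for all $\sigma,\tau>0$, since every such pair arises from a suitable choice of $M$ and $\beta$.

\subsection{The moments of the limit}
In this section $\sigma$ and $\tau$ are fixed, and constants do not depend on $k$. As in \cite{Kar,BC}, the moments lead to the attractive delta gas
\[
\mathcal H_k=\mathcal H^0_k-\sigma^2\sum_{i<j}\delta(x_i-x_j),\qquad\mathcal H_k^0=\sum_{i=1}^k(-\partial_i^2+x_i).
\]
We define it as a form on $L^2(\R_+^k)$, with Dirichlet conditions and no symmetry restriction. The inequality $\sup f^2\le\eta\|f'\|^2+\eta^{-1}\|f\|^2$, with $\eta=1/(2\sigma^2k)$, gives
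\begin{equation}\label{crude}
\tfrac12\mathcal H^0_k-2\sigma^4k^3\le\mathcal H_k\le\mathcal H_k^0.
\end{equation}
So $\mathcal H_k$ has the same form domain as $\mathcal H_k^0$, its semigroup is trace class, and it has discrete spectrum $E_1\le E_2\le\cdots$. Put $e_k=\sigma^4(k^3-k)/48$.

We need the following result of Klartag \cite[Theorem 1.2 and (1.4)]{Kl}. If $\pi$ is a log-concave probability measure on $\R^d$, $d\ge2$, with covariance $sI$, then
\begin{equation}\label{kls}
\operatorname{Var}_\pi g\le Cs\log d\int|\nabla g|^2d\pi
\end{equation}
for locally Lipschitz $g$, with a universal constant $C$.

\begin{lem}\label{gas}
For large $k$,
\[
E_1=-e_k+\omega_1k^{1/3}+O(\log k),\qquad\sum_{j\ge2}e^{-\tau(E_j-E_1)}\le e^{-ck^{1/3}}.
\]
\end{lem}

\begin{proof}
We factor out McGuire's bound state \cite{McG}, which is $e^{-\Phi}$ with $\Phi=\frac{\sigma^2}4\sum_{i<j}|x_i-x_j|$. We have
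\[
\Delta\Phi=\sigma^2\sum_{i<j}\delta(x_i-x_j),\qquad|\nabla\Phi|^2=\frac{\sigma^4}{16}\sum_{i=1}^k(2i-k-1)^2=e_k\quad\text{a.e.}
\]
Let $u=k^{-1/2}\sum x_i$, and let $y$ be the projection of $x$ on the hyperplane $\sum y_i=0$. Let $\pi$ be the probability measure proportional to $e^{-2\Phi(y)}dy$ on this hyperplane. Write $F=\text{const}\cdot e^{-\Phi}g$, with the constant chosen so that $\|F\|^2=\iint g^2\,du\,d\pi$. Expanding $|\nabla F+F\nabla\Phi|^2$ and integrating by parts gives
\begin{equation}\label{transform}
\<F,(\mathcal H_k+e_k)F\>=\iint\Big((\partial_ug)^2+\sqrt k\,u\,g^2+|\nabla_yg|^2\Big)\,du\,d\pi.
\end{equation}
The Dirichlet operator $-\partial_u^2+\sqrt k\,u$ on $u>0$ has eigenvalues $\omega_jk^{1/3}$. Call its eigenfunctions $\psi_j$, and extend them by zero.

\emph{The size of the cluster.} Under $\pi$ the $k-1$ spacings of the ordered coordinates are independent exponential variables with rates $\sigma^2j(k-j)/2$. Their sum $w(y)=\max y_i-\min y_i$ therefore satisfies
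\begin{equation}\label{range}
\int e^{\sigma^2kw/8}d\pi=\prod_{j=1}^{k-1}\Big(1-\frac k{4j(k-j)}\Big)^{-1}\le\exp\Big(\sum_{j=1}^{k-1}\frac1j\Big)\le ek.
\end{equation}
By exchangeability, the covariance of $\pi$ on the hyperplane is $sI$ with $s=\frac12\int(y_1-y_2)^2d\pi$. By \eqref{range}, $s\le Ck^{-2}\log^2k$. Since $\Phi$ is convex, \eqref{kls} shows that $\pi$ has spectral gap at least $G=ck^2/\log^3k$.

\emph{Lower bounds.} Let $F\in C_c^\infty((0,\infty)^k)$; these functions are a form core. Then $g$ vanishes for $u\le0$. Put $\bar g(u)=\int g\,d\pi$. By Jensen's inequality and the spectral gap, \eqref{transform} is at least
\[
\int_0^\infty\big((\bar g')^2+\sqrt k\,u\,\bar g^2\big)du+G\iint(g-\bar g)^2du\,d\pi.
\]
Imposing the $j-1$ conditions $\bar g\perp\psi_1,\dots,\psi_{j-1}$ and using min-max, we obtain
\begin{equation}\label{lower}
E_j+e_k\ge\min(\omega_jk^{1/3},G).
\end{equation}

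\emph{Upper bound.} Let $\delta=64\log k/(\sigma^2k)$. Let $\zeta(y)$ equal $1$ for $w\le\delta/2$ and $0$ for $w\ge\delta$, and be linear in $w$ in between. Take $g=\psi_1(u-\sqrt k\,\delta)\zeta(y)$. Where $g\ne0$ we have $x_i=u/\sqrt k+y_i>\delta-w>0$, so the corresponding $F$ lies in the form domain. By \eqref{range}, $\pi(w>\delta/2)\le ek^{-3}$. Also $|\nabla\zeta|^2\le8\delta^{-2}$. Thus
\[
E_1+e_k\le\omega_1k^{1/3}+k\delta+\frac{\int|\nabla\zeta|^2d\pi}{\int\zeta^2d\pi}\le\omega_1k^{1/3}+C\log k.
\]
With \eqref{lower}, this proves the first claim.

\emph{The excited states.} Split the sum according to whether $E_j+e_k<G$. With $\eta=k^{-3}$, \eqref{lower} gives
\[
\sum_{j\ge2}e^{-\tau(E_j+e_k)}\le\sum_{j\ge2}e^{-\tau\omega_jk^{1/3}}+e^{-(\tau-\eta)G}\Tr e^{-\eta\mathcal H_k}.
\]
By \eqref{crude} the trace is at most $e^{2\sigma^4}(\Tr e^{-\eta A/2})^k\le e^{Ck\log k}$. Since $k\log k=o(G)$, the right side is at most $Ce^{-\tau\omega_2k^{1/3}}$. The second claim follows because $\omega_2>\omega_1$.
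\end{proof}

\begin{lem}\label{monomial}
For large $k$ and all integers $a,b\ge0$ with $2a+3b=k$,
\[
\big|e^{\tau E_1}\,\E z_2^az_3^b-1\big|\le e^{-ck^{1/3}}.
\]
\end{lem}

\begin{proof}
Let $\mathcal H_k^K$ be the restriction of the form $\mathcal H_k$ to the range of $P_K^{\otimes k}$. Its eigenvalues satisfy $E_j^K\ge E_j$. The covariation of $\Xi_{ij}$ and $\Xi_{i'j'}$ grows at rate $\int\phi_i\phi_j\phi_{i'}\phi_{j'}$, which is the matrix element of $\delta(x_1-x_2)$ between $\phi_i\otimes\phi_{i'}$ and $\phi_j\otimes\phi_{j'}$. So It\^o's formula applied to \eqref{sde} gives $\E(Z^K)^{\otimes k}=e^{-\tau\mathcal H_k^K}$.

Let $U$ permute the tensor factors, with $a$ cycles of length two and $b$ of length three. Then
\[
Y_K:=\big(\Tr(Z^K)^2\big)^a\big(\Tr(Z^K)^3\big)^b=\Tr\big(U(Z^K)^{\otimes k}\big),\qquad\E Y_K=\Tr\big(Ue^{-\tau\mathcal H_k^K}\big).
\]
The same identity for $2k$ particles gives $\E Y_K^2\le\Tr e^{-\tau\mathcal H_{2k}}<\infty$. The $Y_K$ are thus uniformly integrable, and $\E Y_K\to\E z_2^az_3^b$ by Lemma \ref{conv}.

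By Lemma \ref{gas}, $E_1$ is simple. Taking absolute values does not increase the form, so the ground state is nonnegative, and hence symmetric. Its projections by $P_K^{\otimes k}$ are symmetric and converge to it in form norm. So the lowest eigenvalue of $\mathcal H_k^K$ on symmetric tensors tends to $E_1$. For large $K$ it is smaller than $E_2\le E_2^K$, and is therefore $E_1^K$. The corresponding eigenvector is fixed by $U$, so
\[
\big|\E Y_K-e^{-\tau E_1^K}\big|\le\sum_{j\ge2}e^{-\tau E_j}.
\]
Let $K\to\infty$ and apply Lemma \ref{gas}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
Write $k=2a+3b$ with $a\ge3$, and put $Y=z_2^az_3^b$ and $Y'=z_2^{a-3}z_3^{b+2}$. If $z_2>0$, then $\vartheta=z_3^2/z_2^3\in[0,1]$ by \eqref{power}, and
\[
Y\ge\rho^k\ge(z_3/z_2)^k=Y\vartheta^{a+b}\ge Y-k(Y-Y').
\]
If $z_2=0$, then $\rho=Y=Y'=0$. Lemma \ref{monomial} applies to both $Y$ and $Y'$, so
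\[
\E\rho^k=e^{-\tau E_1}\big(1+O(ke^{-ck^{1/3}})\big).
\]
The value of $E_1$ is given by Lemma \ref{gas}.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{main}}
We first show that $\rho>0$, using Kingman's convexity argument \cite{Kin}. The sum of the entries of $T_n^j$ is a polynomial in the chi variables with nonnegative coefficients. Its logarithm is therefore convex in their logarithms. Dividing by $j$ and letting $j\to\infty$ shows the same for $\log\lambda_{n,0}$.

The density of $\log\chi_a$ is proportional to $\exp(as-e^{2s}/2)$, which is log-concave. Marginals of log-concave functions are log-concave \cite{Pre}, so $t\mapsto\PP(\lambda_{n,0}/\mu^M\le e^t)$ is log-concave. So is the limit $t\mapsto\PP(\rho\le e^t)$. If $\PP(\rho=0)>0$, the logarithm of this function is concave and bounded on $\R$, hence constant. Then $\rho=0$ a.s., contrary to Theorem \ref{moments}.

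Theorem \ref{moments} also shows that $\rho$ is not constant. Suppose that one of the normalized sequences converges to a Tracy--Widom or nondegenerate Gaussian variable $Y$. By convergence of types, $\rho$ or $\log\rho$ has the law of $aY+b$ for some $a>0$ and $b\in\R$. The first is impossible because $Y$ is unbounded below (for $TW_{\beta'}$ see the left tail in \cite[Theorem 1.3]{RRV}). In the second case a Gaussian $Y$ would give $\log\E\rho^k=O(k^2)$, which is false.

It remains to exclude $\log\rho\stackrel d=aY+b$ with $Y\sim TW_{\beta'}$. By Dumaz and Vir\'ag \cite[Theorem 1]{DV},
\[
\log\PP(Y>s)=-\tfrac23\beta's^{3/2}+O(\log s)\qquad(s\to\infty).
\]
Insert this in $\E e^{tY}=t\int e^{ts}\PP(Y>s)\,ds$. The exponent $ts-\frac23\beta's^{3/2}$ is largest at $s=(t/\beta')^2$, and we get
\begin{equation}\label{laplace}
\log\E e^{tY}=\frac{t^3}{3\beta'^2}+O(\log t)\qquad(t\to\infty).
\end{equation}
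Thus $\log\E\rho^k=a^3k^3/(3\beta'^2)+bk+O(\log k)$. Compare this with Theorem \ref{moments}. The coefficients of $k^3$, and then those of $k$, must agree. What remains is $\tau\omega_1k^{1/3}=O(\log k)$, a contradiction.\qed

\subsection{Proof of Theorem \ref{sharp}}
Suppose first that $\tau_n\to0$. Put
\[
D=\frac{I-Q^M}{\tau_n},\qquad W_{n,r}=\frac1{\tau_n}D^{-1/2}R_rD^{-1/2},\qquad W_n=\sum_{r=1}^MW_{n,r},
\]
so that on $\R^n$
\begin{equation}\label{L}
L_n:=\frac{I-T_n}{\tau_n}=D^{1/2}(I-W_n)D^{1/2}.
\end{equation}
From $q^M\le(1+M(1-q))^{-1}$ we get
\begin{equation}\label{D}
D^{-1}\le\tau_n+h(I-Q)^{-1}.
\end{equation}
The $i$th eigenvalue of $D^{-1}$ tends to $1/\omega_i$ and is at most $\tau_n+Ci^{-2/3}$. Hence $D^{-1}\to A^{-1}$ in norm.

\begin{lem}\label{W}
If $\tau_n\to0$, then $W_n$ converges in distribution, in operator norm, to the compact self-adjoint operator $W$ with entries
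\[
\<\phi_a,W\phi_b\>=-\frac2{\sqrt{\beta_0\omega_a\omega_b}}\int\phi_a\phi_b\,d\mathcal B.
\]
\end{lem}

\begin{proof}
For $K\ge0$ put $\delta_K=\tau_n^{1/4}+(K+1)^{-1/6}$, with $P_0=0$. By \eqref{resolvent},
\[
P_K^\perp(I-Q)^{-1}\le2\big(ch(K+1)^{2/3}+I-Q\big)^{-1},\qquad h\|P_K^\perp(I-Q)^{-1}\|_2\le C(K+1)^{-1/6}.
\]
Combine this with \eqref{D} and Lemma \ref{mean}. For $0\le t<M$ and $u=(t+1)/M$ we obtain
\begin{equation}\label{weights}
\nu(P_K^\perp D^{-1}Q^{2t})\le C\delta_K^2\sqrt h\,u^{-1/2},\qquad\|P_K^\perp D^{-1}Q^t\|_2\le C\delta_Ku^{-3/4}.
\end{equation}

We first discard the terms with $r\ge2$. Taking $K=0$ in \eqref{weights} gives
\begin{gather*}
\nu(D^{-1}Q^{2t})\le C\tau_n^{1/2}(t+1)^{-1/2},\\
\Tr D^{-1}Q^{2t}\le\|D^{-1}Q^t\|_2\|Q^t\|_2\le C\tau_n^{3/4}(h(t+1))^{-3/2}.
\end{gather*}
So Lemma \ref{chaosbound} applies to $D^{-1/2}R_rD^{-1/2}$, with $\theta_0=\theta_r=C\tau_n^{1/2}$ and the other $\theta_i=C$. By orthogonality,
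\[
\E\|W_n-W_{n,1}\|_2^2\le\tau_n^{-5/2}\sum_{r\ge2}(C\tau_n^{3/2})^r=O(\tau_n^{1/2}).
\]

Next apply \eqref{four} with $F_j=P_K^\perp D^{-1/2}Q^{M-j}$ and $G_j=D^{-1/2}Q^{j-1}$. By \eqref{weights} and \eqref{scales},
\[
\big(\E\|P_K^\perp W_{n,1}\|_4^4\big)^{1/2}\le\frac{C\epsilon^2\sqrt h\,\delta_K}{\tau_n^2}\sum_{j=1}^M\Big(\frac jM\Big)^{-3/4}\Big(\frac{M+1-j}M\Big)^{-3/4}\le C\delta_K.
\]
The same bound holds for $W_{n,1}P_K^\perp$. Hence
\begin{equation}\label{tail}
\limsup_n\E\|W_n-P_KW_nP_K\|^2\le CK^{-1/6}.
\end{equation}

Finally, for fixed $a,b$,
\[
\tau_n^{-1}\<v_a,R_1v_b\>=\tau_n^{-1}\sum_{j,x}q_a^{M-j}q_b^{j-1}(N_j^{(x)})_{ab}.
\]
The summands are independent, and the weights $q_a^{M-j}q_b^{j-1}$ tend to $1$ uniformly. By Lemma \ref{cov} the covariances of these sums tend to $\frac4{\beta_0}\int\phi_a\phi_b\phi_{a'}\phi_{b'}$, and the fourth moments of the summands add up to $O(\sqrt h/M)$. Lyapunov's theorem gives $P_KW_nP_K\to P_KWP_K$ in distribution. By \eqref{tail} and Fatou's lemma, the matrices $P_KWP_K$ are Cauchy in mean square in operator norm. So $W$ is a.s.\ compact, and \eqref{tail} yields the lemma.
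\end{proof}

By Skorokhod's theorem we may assume that $W_n\to W$ almost surely. The form of $H_{\beta_0}$ is $\<A^{1/2}f,(I-W)A^{1/2}f\>$, since both forms are continuous on $L^*$ and they agree on finite combinations of the $\phi_i$. As $W$ is compact, there is a random $s>0$ with $I-W+sA^{-1}\ge\frac12$. For large $n$ the symmetric part of $I-W_n+sD^{-1}$ is then at least $\frac14$. By \eqref{L} the eigenvalues of $L_n+s$, which are real, are positive, and
\[
(L_n+s)^{-1}=D^{-1/2}(I-W_n+sD^{-1})^{-1}D^{-1/2}\to(H_{\beta_0}+s)^{-1}
\]
in norm. Convergence of the spectral radii shows that the smallest eigenvalue of $L_n$ tends to $\Lambda_0$. That is,
\[
\frac{\lambda_{n,0}-\mu^M}{\tau_n\mu^M}\stackrel d\to TW_{\beta_0}.
\]
Since $\tau_n\to0$, this is equivalent to the stated limit.

For the converse, pass to a subsequence along which $\tau_n\to\tau\in(0,\infty]$. If $\tau<\infty$, Theorem \ref{main} applies, so let $\tau=\infty$. Identity \eqref{form} holds for every $\beta$, and $\mu\le Cn$. If $\beta n\ge1$, the proof of Lemma \ref{mean} still gives $1-q_i\ge chi^{2/3}$. If $\beta n<1$, then $M\ge cn$, and \eqref{form} gives $1-q_i\ge ci/n$. In both cases
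\[
\E\lambda_{n,0}/\mu^M\le\E\Tr T_n=\Tr Q^M\le C.
\]
So $\PP(\log\lambda_{n,0}-M\log\mu>\tau_n)\le Ce^{-\tau_n}\to0$, whereas $TW_{\beta_0}$ gives positive mass to $(1,\infty)$.\qed

\section{Some remarks}
Theorems \ref{main} and \ref{sharp}, with a diagonal argument, show that for every $\beta_0>0$
\[
\frac1\tau\log\rho_{\sigma,\tau}\stackrel d\to TW_{\beta_0}\qquad\text{as }\tau\to0,\quad\sigma^2=4\tau/\beta_0.
\]
Each Tracy--Widom law is thus the endpoint of a family of laws, none of which is an increasing affine image of a Tracy--Widom law. The difference is not visible at leading order. With $t=k\tau$ the cubic term in Theorem \ref{moments} is $t^3/(3\beta_0^2)$, exactly as in \eqref{laplace}, and the linear term can be removed by a shift. This is why the expansion had to be carried to order $k^{1/3}$.

Hypothesis \eqref{hyp} makes $\beta$ tend to zero when $M$ grows. This is what keeps the predicted parameter $M\beta$ finite, and we make no claim about the regime $M\beta\to\infty$. When $M/n^{2/3}\to\infty$ we have excluded only the normalization of Theorem \ref{sharp}. We expect a Gaussian limit there under another normalization, but have not proved it. It would also be of interest to know whether the law of $\rho_{\sigma,\tau}$ has an explicit description for some values of the parameters.

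\end{document}
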